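# Moving One Point at a Time Is PLS-Complete for Multi-Dimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to compute a multidimensional scaling (MDS) is to move one point at a time to its best position, until no move gains more than a given threshold. We show that finding such a configuration, by any method, is PLS-complete. This holds for the unweighted least-squares and robust costs, in Euclidean space and on the sphere, in every fixed dimension, and for inputs that are exact Euclidean distance matrices. Our least-squares instances use many length scales, and on the line this is necessary: there we find an exactly stable configuration in time polynomial in the input size and the spread of the distances.

## 1 Introduction

Multidimensional scaling places $n$ points in a low-dimensional space so that their distances approximate a given matrix. The best placement is NP-hard to find even on the line [5], so practical methods settle for a local optimum.

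Agarwal, Phillips and Venkatasubramanian [1] treat many variants of MDS with one such method, PlaceCenter. It sweeps through the points, relocates each while the others stay fixed, and stops when no relocation gains more than a threshold $t$. They prove that the cost never increases. This bounds the number of sweeps by the initial cost divided by $t$, which is exponential in the length of the input.

A better seed, a better order or an entirely different algorithm might be much faster. So we ask: *can a configuration in which no single point can improve be found in polynomial time?*

### 1.1 Our Work

The answer is no, unless every problem in the local search class PLS can be solved in polynomial time. It is the same for all six variants listed in the definitions of [1].

**Theorem 1.** *Fix $k\ge1$. For fMDS and rMDS in $\mathbb R^k$, and for each of the four spherical variants in $\mathbb S^k$, finding a $t$-stable configuration is PLS-complete. Hardness holds even when the input is the distance matrix of points in a Euclidean space.*

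**Friction.** The usual route to such a theorem is to simulate local search for Max-Cut, with one two-position point per vertex. This works for the robust cost, but least squares presents an obstacle. Each point pulls on all the others, which settle around its current position. A jump is evaluated with the others frozen, so it must overcome a barrier. In an unweighted instance of polynomial size, that barrier hides the tiny gains on which the hardness of Max-Cut depends.

We therefore first show that local search stays hard when each variable ignores all gains below an inverse-polynomial fraction of its own total weight. We then give each variable a length scale matching its weight.

**Summary of contributions.**

- Section 4 proves that local search with friction is PLS-hard.
- Section 5 reduces this problem to MDS on the line, and then carries the reduction to higher dimensions and to spheres.
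- Section 6 gives an algorithm for fMDS on the line that is polynomial when the spread is. In contrast, rMDS on the line is hard even when all positive distances are almost equal.

## 2 Background and Existing Results

Earlier hardness results for MDS concern the global optimum. Cayton and Dasgupta [5] prove NP-hardness on the line for a family of costs, and Demaine et al. [9] prove it for the Kamada–Kawai cost. Neither result limits the search for a local optimum, which always exists.

Another line of work asks whether local optima are good. For least squares on *squared* distances, spurious local minima occur even on exact data [6, 17], and one extra dimension removes them [18]. Murray and Pickarski [13] study single-point optimality for population versions of MDS. We know of no earlier PLS-hardness result for MDS.

**The complexity of local search.** Johnson, Papadimitriou and Yannakakis [11] introduced PLS. They proved completeness of FLIP: given a Boolean circuit computing an integer $\mathrm{val}(y)$, find an input $y$ whose value cannot be increased by changing one bit. Schäffer and Yannakakis [15] proved completeness of weighted Max-Cut under single-vertex flips. They also showed that from some starting cuts, every improving sequence that reaches a local optimum is exponentially long. The closest geometric result that we know is the PLS-hardness of single-point reassignment for $k$-means [12].

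Gains that are small relative to the *total* cost can be ignored in polynomial time [14]. Friction is instead relative to each variable, as in approximate equilibria of games. These are PLS-hard to find in congestion games [16], while cut games have constant-factor algorithms [3, 4]. We need hardness with pairwise interactions only, and prove it directly. The proof borrows geometrically weighted gates from reductions such as [15], the idea of locking a computation from [16], and the conflict graph of [10].

## 3 Definitions

Let $D=(d_{ij})$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal. A variant of MDS consists of a target space $T$, a metric $f$ on $T$, and an exponent $p$. For a configuration $X=(x_1,\dots,x_n)$ and $z\in T$, put

$$C_i(z)=\sum_{j\ne i}|f(z,x_j)-d_{ij}|^p,\qquad C(X)=\sum_i C_i(x_i).$$

The six variants are the following.

- **fMDS:** $T=\mathbb R^k$ with Euclidean distance, and $p=2$.
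- **rMDS:** $T=\mathbb R^k$ with Euclidean distance, and $p=1$.
- **Spherical MDS:** $T=\mathbb S^k$ with chordal or geodesic distance, and $p\in\{1,2\}$.

A configuration is **$t$-stable** if $C_i(x_i)\le C_i(z)+t$ for all $i$ and all $z\in T$. Our problem is to find one with rational coordinates, given rational $D$ and $t>0$ in binary.

Points with identical rows in $D$ are *twins*. We call $D$ *anchored* if one class of twins contains at least two thirds of the points, and "the twins" then means this class. The *spread* of $D$ is the ratio of its largest entry to its smallest positive entry.

**Notes.** In [1], the subroutine Place is specified to return the optimal position of a point. It is implemented by an alternating iteration, which may stop at a local minimum of $C_i$. Our results concern the specification. They do not show that stationary points of $C$ are hard to find.

## 4 Local Search with Friction

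An instance of STICKY-FLIP is a symmetric integer $N\times N$ matrix $J$ with zero diagonal, and a positive integer $K$ in unary. With $W_i=\sum_j|J_{ij}|$, the task is to find $s\in\{\pm1\}^N$ such that

$$s_i\sum_jJ_{ij}s_j\le W_i/K\quad\text{for all }i.\tag{1}$$

The left side is half the amount by which flipping $s_i$ lowers the energy $\sum_{i<j}J_{ij}s_is_j$.

**Theorem 2.** *STICKY-FLIP is PLS-hard.*

Under friction, a light variable cannot move a much heavier one. Yet a circuit simulated with decreasing weights produces its answer in its lightest variables. We carry that answer upward along a ladder of registers, each twice as heavy as the last. A register drives the next one only once it has locked, and it locks only when it holds a correct computation.

*Proof.* We reduce from FLIP by building a multilinear quadratic polynomial $\Phi$, with integer coefficients, in $0/1$ variables. The *load* of a variable $z$ is the total absolute coefficient of the monomials containing it.

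Add a sign $s_0$ and substitute $z=(1+s_0s_z)/2$. Up to a constant, $-4\Phi$ becomes an energy with $W_z\le2\,\mathrm{load}(z)$. A solution of (1) thus gives an assignment in which changing any $z$ raises $\Phi$ by at most $\mathrm{load}(z)/K$. Call such an assignment *settled*. In it, $z=1$ if $\partial_z\Phi>\mathrm{load}(z)/K$, and $z=0$ if $\partial_z\Phi<-\mathrm{load}(z)/K$.

**Transcripts.** Let the FLIP circuit have $m$ gates of fan-in at most two, counting its inputs as gates. Its $L$ output bits sit at distinct gates, most significant first. Let $\mathrm{next}(y)$ be a best one-bit neighbor of $y$.

Form a graph $(V,E)$ with one vertex for each row of each gate's truth table, so $|V|\le4m$. Join two vertices if they give different values to some wire. Independent sets have size at most $m$. Those of size $m$ are exactly the *transcripts* of the circuit on its inputs $y$.

**Variables.** For each level $\ell=1,\dots,L$ we build a ladder with stages $r=1,\dots,r_\ell$, where $r_\ell=(L+1-\ell)P$ and $P$ is chosen below. Each stage has a *register* $u\in\{0,1\}^V$, also viewed as a subset of $V$, and a *lock* $c\in\{0,1\}$. Let $b_\ell$ be the top lock of ladder $\ell$.

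A vertex $v$ is *forbidden* at level $\ell$ if it belongs to an output gate $j\le\ell$ and its output value disagrees with position $j$ of $(b_1,\dots,b_{\ell-1},1)$. The indicator $\varphi_{\ell v}$ of this event is one of $0$, $1$, $b_j$ and $1-b_j$.

A *controller* circuit reads the top stages. It takes $y$ from the top register of the largest $\ell$ with $b_\ell=1$, or sets $y=0$ if there is none. It then outputs the transcript of $\mathrm{next}(y)$. Build it from polynomially many NAND gates $g_1,\dots,g_S$ in topological order, with every output at a gate, and make each gate a variable. Stage $0$ of every ladder consists of the controller's output and the constant lock $1$.

**The polynomial.** A gate $g_i$ with inputs $\alpha,\beta$ contributes

$$\omega_i\,g_i(3-2\alpha-2\beta),\qquad \omega_i=100mL\cdot16^{S-i}.$$

Stage $r$ of ladder $\ell$, with variables $(u,c)$ and preceding stage $(u',c')$, contributes $2^r$ times

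$$\sum_vu_v(2u'_v+2c'-3)+20m\,c\,(2|u|-2m+1)-50m\Big(\sum_{vw\in E}u_vu_w+\sum_v\varphi_{\ell v}u_v\Big).$$

Let $P$ be least with $2^P\ge18\omega_1$, and let $K=1000m^2$. The construction has polynomial size. Fix a settled assignment.

**The controller is correct.** The term of $g_i$ contributes at least $\omega_i$ to $\partial_{g_i}\Phi$ when the NAND of its inputs is $1$, and $-\omega_i$ otherwise. All other monomials containing $g_i$ have total absolute coefficient at most $4\sum_{j>i}\omega_j+16mL<\omega_i/2$. The load of $g_i$ is below $8\omega_i$, so $g_i$ takes the correct value.

**Registers and locks.** At stage $r$ of ladder $\ell$,

$$2^{-r}\partial_{u_v}\Phi=2u'_v+2c'-3+40mc-50m\Big(\sum_{w:\,vw\in E}u_w+\varphi_{\ell v}\Big)+e_v,\tag{2}$$

$$2^{-r}\partial_c\Phi=20m(2|u|-2m+1)+e.\tag{3}$$

Below the top stage, $e_v=4u''_v$ and $e=4|u''|\le16m$, where $u''$ is the next register. At the top stage these terms come from the controller and from the forbidding terms of later ladders. For any one variable, those have total absolute coefficient at most

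$$5\omega_1+400mL\,2^{r_\ell-P}\le 2^{r_\ell}/2.$$

So at the top, $|e_v|,|e|\le1/2$.

Every variable at stage $r$ has load at most $400m^22^r$. A value of at least $1/2$ in (2) or (3) therefore forces the variable to be $1$, and a value of at most $-1/2$ forces it to be $0$.

If $v$ is forbidden or has a neighbor in $u$, then (2) is at most $5-10m$. Thus every register is an independent set without forbidden vertices. By (3), its lock is $1$ exactly when $|u|=m$, that is, when it holds a transcript.

**Ladders carry transcripts upward.** We claim that if the controller's output has no vertex forbidden at level $\ell$, then $b_\ell=1$. Suppose not, and let $r$ be the highest locked stage of ladder $\ell$, so that $0\le r<r_\ell$.

The registers at stages $r_\ell,\dots,r+2$ are empty, by downward induction: there $c=c'=0$ and $e_v\le1/2$, so (2) is at most $-1/2$.

At stage $r+1$ we then have $c=0$, $c'=1$ and $|e_v|\le1/2$. For $v\notin u'$, (2) is at most $-1/2$, so $u\subseteq u'$. A vertex $v\in u'$ now has no neighbor in $u$ and is not forbidden, so (2) is at least $1/2$. Hence $u=u'$ and stage $r+1$ is locked. This contradiction proves the claim.

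**Conclusion.** Read $b=b_1\cdots b_L$ as an integer, and let $y$ be the input chosen by the controller. Then $\mathrm{val}(y)\ge b$, since the two agree up to the last $1$ of $b$.

Suppose that $\mathrm{val}(\mathrm{next}(y))>\mathrm{val}(y)$, and let $\ell$ be the first position where this larger value differs from $b$. Then $b_\ell=0$, but the transcript of $\mathrm{next}(y)$ has no vertex forbidden at level $\ell$. This contradicts the claim, so $y$ solves FLIP. ∎

## 5 The Reduction to MDS

We must decode *every* stable configuration, including any that look nothing like the intended ones. Twins provide the initial control.

**Lemma 3.** *Let $D$ be anchored with entries at most $\Lambda$. Let $X$, in any metric space, satisfy $C_i(x_i)\le C_i(x_j)+t$ for all $i,j$. Then the twins are within $t^{1/p}$ of each other, and every point is within $10\max(\Lambda,t^{1/p})$ of each twin.*

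*Proof.* For twins $a,b$, add the inequalities for moving $a$ to $x_b$ and $b$ to $x_a$. All terms involving other points cancel, leaving $2f(x_a,x_b)^p\le2t$.

Let there be $M$ twins, let $o$ be one of them, and put $\lambda=\max(\Lambda,t^{1/p})$. Suppose the point $x_i$ farthest from $x_o$ is at distance $R>10\lambda$. It is not a twin, and

$$C_i(x_i)\ge M(R-2\lambda)^p\ge0.64MR^p.$$

But $C_i(x_o)+t\le M\lambda^p+(n-M)R^p\le0.6MR^p$, a contradiction. ∎

We will also use two facts about Euclidean targets.

**(A)** *Some optimal placement lies within $\Lambda$ of the convex hull of $X$.* Indeed, slide a more distant $z$ toward its nearest point in the hull until it is at distance $\Lambda$. All distances decrease and remain at least $\Lambda$.

**(B)** *For anchored $D$ we may assume that the twins coincide.* Given a $\tau$-stable configuration with $\tau\le\Lambda^p$, move all twins onto one of them. By Lemma 3 and (A), the result is $O(n\Lambda^{p-1}\tau^{1/p})$-stable. A threshold $\tau$ of polynomial bit length makes this at most $t$. The same estimate lets us round coordinates to rationals below.

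### 5.1 A Geometric View of a Sign Flip

Given radii $\rho_1,\dots,\rho_N>0$, the *star instance* has points $1,\dots,N$ and $M\ge2N$ twins, so $n=M+N$. Point $i$ is at distance $\rho_i$ from each twin, and

$$d_{ij}=\max(\rho_i,\rho_j)+\delta_{ij},\qquad|\delta_{ij}|\le\eta\min(\rho_i,\rho_j),\qquad\eta=\frac1{4N}.$$

On the line, we intend the twins to sit at $0$ and point $i$ at $s_i\rho_i$. The pair $ij$ then has absolute error $\min(\rho_i,\rho_j)+s_is_j\delta_{ij}$. So $\delta_{ij}$ couples the two signs, and a flip is a jump across the twins.

**Lemma 4.** *A star instance is a Euclidean distance matrix whose $N+1$ distinct points are affinely independent.*

*Proof.* With the twins as origin, the Gram matrix must be $G_{ij}=(\rho_i^2+\rho_j^2-d_{ij}^2)/2$. Thus

$$\frac{G_{ij}}{\rho_i\rho_j}=\frac{\mathbf 1_{i=j}}2+\frac{\min(\rho_i^2,\rho_j^2)}{2\rho_i\rho_j}+E_{ij},\qquad|E_{ij}|\le\tfrac32\eta.$$

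The middle matrix is positive semidefinite and $\|E\|\le3/8$. Hence $G$ is positive definite. ∎

### 5.2 Least Squares on the Line: fMDS

Take an instance $(J,K)$ of STICKY-FLIP and discard variables with $W_i=0$. Let $\rho_i\ge1$ be the least power of two with $\rho_i^2\ge W_i$, so that $\rho_i^2\le4W_i$. Use the star instance with

$$\delta_{ij}=\frac{\eta J_{ij}}{\min(\rho_i,\rho_j)},\qquad\theta=\frac1{128N^2K},\qquad M=\frac{4N}\theta,\qquad t=\frac{\theta^2}n.$$

The required bound on $\delta_{ij}$ holds because $|J_{ij}|\le\min(W_i,W_j)$.

**Lemma 5.** *If $X$ is $t$-stable with all twins at $0$, then the signs of $x_1,\dots,x_N$ satisfy (1).*

*Proof.* Let $s_i$ be the sign of $x_i$ and $\sigma_{ij}$ the sign of $x_i-x_j$, breaking ties arbitrarily. Put $\xi_i=x_i-s_i\rho_i$.

*Force balance.* We have $(|z-x_j|-d_{ij})^2\le(z-x_j-\sigma_{ij}d_{ij})^2$, with equality at $z=x_i$. Minimizing the sum of these bounds is the centroid step of [1]. It gains at least $F^2/(n-1)$, where $F$ is the sum of $x_i-x_j-\sigma_{ij}d_{ij}$ over all other points, twins included. So $|F|\le\theta$ at every point. At a twin this says

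$$\Big|\sum_{j=1}^N\xi_j\Big|\le\theta.\tag{4}$$

At point $i$, with sums now over $1,\dots,N$, we have $F=n\xi_i-\sum_j\xi_j+\sum_{j\ne i}(s_i\rho_i-s_j\rho_j-\sigma_{ij}d_{ij})$. Therefore

$$n|\xi_i|\le2\theta+\sum_{j\ne i}|s_i\rho_i-s_j\rho_j-\sigma_{ij}d_{ij}|.\tag{5}$$

*Each point is near its intended position.* For each radius $\rho$ that occurs, we claim that $|\xi_i|\le\theta\rho$ whenever $\rho_i\le\rho$. We use downward induction on $\rho$.

A term of (5) with $\rho_j\le\rho$ is at most $4\rho$. If $\rho_j>\rho$, then $\rho_j\ge2\rho_i$, and the claim for $\rho_j$ gives

$$|x_j|\ge(1-\theta)\rho_j>(\tfrac12+\theta)\rho_j\ge|x_i|.$$

So $\sigma_{ij}=-s_j$, and the term equals $|s_i\rho_i+s_j\delta_{ij}|\le2\rho$. Thus $n|\xi_i|\le4N\rho$, which proves the claim. In particular, $|\xi_i|\le\theta\rho_i$ for all $i$.

*The jump.* Move $x_i$ to $-x_i$. Its distances to the twins do not change. Write $\mu_{ij}=\min(|x_i|,|x_j|)$ and $\nu_{ij}=\max(|x_i|,|x_j|)$. Expanding the squares shows that the gain is $4\sum_{j\ne i}s_is_j\mu_{ij}(d_{ij}-\nu_{ij})$. Hence

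$$\sum_{j\ne i}s_is_j\mu_{ij}\delta_{ij}+\sum_{j\ne i}s_is_j\mu_{ij}\big(\max(\rho_i,\rho_j)-\nu_{ij}\big)\le t/4.$$

The first sum is within $\theta\eta W_i$ of $\eta s_i\sum_jJ_{ij}s_j$.

In the second sum, a term with $\rho_j\le\rho_i$ has absolute value at most $2\theta\rho_i^2$. A term with $\rho_j>\rho_i$ equals $-x_i\xi_j$. Such a term can be far larger than $W_i$, but these terms nearly cancel, because (4) gives

$$\Big|\sum_{\rho_j>\rho_i}\xi_j\Big|\le\theta+\sum_{\rho_j\le\rho_i}|\xi_j|\le2N\theta\rho_i.$$

So the second sum has absolute value at most $6N\theta\rho_i^2$. Altogether,

$$\eta\,s_i\sum_jJ_{ij}s_j\le8N\theta\rho_i^2\le32N\theta W_i=\eta W_i/K.\qquad∎$$

### 5.3 The Robust Cost on the Line: rMDS

Here a single scale suffices. Let $W=\max_iW_i$, and use the star instance with

$$\rho_i=1,\qquad\delta_{ij}=\eta J_{ij}/W,\qquad M=2N,\qquad t=\eta/(4W).$$

Let $X$ be $t$-stable with the twins at $0$, and let $s_i$ be the sign of $x_i$. Moving $x_i$ to $s_i$ gains at least $(M-N)|x_i-s_i|$, so $|x_i-s_i|\le t/N$. Consequently

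$$C_i(x_i)\ge\sum_{j\ne i}(1+s_is_j\delta_{ij})-2t,\qquad C_i(-s_i)\le\sum_{j\ne i}(1-s_is_j\delta_{ij})+t.$$

Stability gives $s_i\sum_jJ_{ij}s_j\le1/2$. The left side is an integer, so it is at most $0$, and (1) holds. All positive distances in this instance lie in $[1-\eta,1+\eta]$.

**Long runs.** Seed PlaceCenter with the twins at $0$ and $x_i=s_i$. Use optimal placements, and leave a point alone if it is already optimal. The twins never move, every other point stays in $\{\pm1\}$, and every move is an improving flip that gains more than $t$. On the instances and starting cuts of [15], PlaceCenter therefore takes exponentially many sweeps, in any order of the points.

### 5.4 Higher Dimensions

We raise the dimension by adding many copies of a distant point. The old points are then pressed onto an almost flat piece of a sphere. A similar center point is used as a penalty for spherical MDS in [1, 8]. We need a polynomial number of copies to give exponentially accurate flatness.

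**Lemma 6.** *For $p\in\{1,2\}$, the problem on anchored instances in $\mathbb R^k$ reduces in polynomial time to the problem on anchored instances in $\mathbb R^{k+1}$.*

*Proof.* Scale $(D,t)$ so that the largest entry is $1$, and let $d_0$ be the smallest positive entry. Add $M=10^5n^2$ new twins at distance $R$ from all $n$ old points. Take $R\ge5$ and a threshold $\varepsilon\le10^{-4}$ with

$$\varepsilon+3M/R\le d_0^2/(2n).$$

Consider an $\varepsilon$-stable configuration. By (B), we may assume that the new twins are at the origin. Put $h(z)=\|z\|-R$, and let $C_i$ count old points only. Then

$$M|h(x_i)|^p+C_i(x_i)\le M|h(z)|^p+C_i(z)+\varepsilon\quad\text{for all }z.\tag{6}$$

Over the old points, let $H=\max_i|h(x_i)|$, let $r_{ij}=\|x_i-x_j\|$, and let $B=\max(1,\max r_{ij})$. By the *radial move* we mean moving a point attaining $H$ to a nearest point with $h=0$.

*The old points stay together.* For $p=1$, the radial move gives $(M-n)H\le\varepsilon$, so $MH+\varepsilon\le3\varepsilon$. For $p=2$, it gives $(M-n)H^2\le2nBH+\varepsilon$, so

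$$MH^2+\varepsilon\le16n^2B^2/M+5\varepsilon\le(B/30)^2.$$

By (6), the old points satisfy Lemma 3 with threshold $MH^p+\varepsilon$. In both cases $B\le20\max(1,B/30)$. Hence $B\le20$ and $H\le1$.

With $u_i=x_i/\|x_i\|$, it follows that

$$|\langle x_i-x_j,u_i\rangle|=\frac{\big|\|x_i\|^2-\|x_j\|^2+r_{ij}^2\big|}{2\|x_i\|}\le3H+\frac{400}R.\tag{7}$$

*They lie close to the sphere.* We show that $H=O(1/R+\sqrt\varepsilon)$. This is already known for $p=1$, so let $p=2$.

Suppose $d_{ij}>0$. Take $v\perp x_i$ of length $d_{ij}/n$, and average (6) over $z=x_i\pm v$. The term $Mh^2$ increases by at most $3M/R$. On average, each squared distance increases by $\|v\|^2$, no distance decreases, and the distance to $x_j$ is at least $\|v\|$. So

$$0\le\varepsilon+3M/R+n\|v\|^2-2d_{ij}(\|v\|-r_{ij}),$$

which yields $r_{ij}\ge d_{ij}/(4n)$.

For any $v$, convexity of the norm gives

$$C_i(x_i+v)-C_i(x_i)\le n\|v\|^2+2\sum_{j\ne i}(1-d_{ij}/r_{ij})\langle x_i-x_j,v\rangle,$$

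where the ratio is read as $0$ if $d_{ij}=0$. Every coefficient $1-d_{ij}/r_{ij}$ has absolute value at most $4n$. Apply this to the radial move, and use (6) and (7):

$$MH^2\le nH^2+8n^2H(3H+400/R)+\varepsilon.$$

Since $M=10^5n^2$, the bound on $H$ follows.

*Projection.* Project the old points onto the hyperplane tangent to the sphere $h=0$ at $Ru_1$. By (7), each moves by $O(H+1/R)$. By (A), we need only test placements in this hyperplane within distance $21$ of $Ru_1$, and there $h=O(1/R)$. So (6) shows that the projection is $O(M/R+n\sqrt\varepsilon)$-stable for $D$ in $\mathbb R^k$. Values of $R$ and $\varepsilon$ of polynomial bit length make this at most $t$. ∎

This step preserves the property in Lemma 4. Affinely independent points lie on a sphere in their affine hull, whose squared radius solves a rational linear system determined by $D$. Taking $R$ larger than that radius, we can put the new twins on an axis through the center, orthogonal to the hull.

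### 5.5 Spherical MDS

Let $(D,t)$ be an anchored instance for $\mathbb R^k$, scaled to have largest entry $1$, with $t\le1$. For small $\gamma>0$, consider $(\gamma D,\gamma^pt/2)$ on $\mathbb S^k$. By Lemma 3, a stable configuration lies within $10\gamma$ of a twin $x_o$.

Let $\psi$ be orthogonal projection from the hemisphere around $x_o$ to its tangent space, followed by scaling by $1/\gamma$. On the preimage of the ball of radius $11$, both the chordal and the geodesic distance satisfy

$$f(x,y)=\gamma\,\|\psi(x)-\psi(y)\|\,(1+O(\gamma^2)).$$

By (A), $\psi(X)$ is $(t/2+O(n\gamma^2))$-stable for $D$. A value of $\gamma$ of polynomial bit length makes it $t$-stable.

### 5.6 Proof of Theorem 1

Theorem 2 and Sections 5.2 and 5.3 give hardness on the line. Applying Lemma 6 a further $k-1$ times gives hardness in $\mathbb R^k$, and Section 5.5 gives it in $\mathbb S^k$. Every instance produced is a Euclidean distance matrix.

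For membership in PLS, we first find a placement within $t/10$ of optimal in polynomial time. By (A), or because the target is a sphere, the search region is bounded. Each term of $C_i$ is a function of $u=\|z-x_j\|^2$, since $f$ is $\sqrt u$ or $2\arcsin(\sqrt u/2)$. Cut the range of $u$ into intervals that shrink geometrically toward the singularities, namely $0$ and, in the geodesic case, $4$. For $p=1$, cut also at a rational approximation of the kink. Use constants on the end intervals and Taylor polynomials elsewhere. This gives error $2^{-a}$ with a number of pieces and a degree polynomial in $a$ and the input length.

In fixed dimension, the cuts divide the search region into polynomially many semialgebraic cells. On each cell we minimize a polynomial in a fixed number of variables, which takes polynomial time to the required precision [2].

Now run local search on a sufficiently fine finite set of rational positions, starting with all points equal. Compute $C$ to within $t/10$, and take as neighbors the $n$ placements just described. In $\mathbb R^k$, use a grid, translate to keep $x_1=0$, and admit only configurations whose computed cost is at most the initial one. These have polynomial bit length. Every local optimum of this search is $t$-stable. ∎

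## 6 An Algorithm for Bounded Spread

The least-squares instances above have exponential spread. Friction explains why: on the line, almost every change of order releases a definite amount of cost.

**Theorem 7.** *For fMDS on the line, a $0$-stable configuration can be found in time polynomial in the length of $D$ and its spread $\Delta$.*

*Proof.* Scale the smallest positive entry to $1$. We use the classical description of the problem by orders [7]. For an order $\pi$, let $\sigma_{ij}=1$ if $i$ follows $j$, and $-1$ otherwise. Put

$$x_i^\pi=\frac1n\sum_j\sigma_{ij}d_{ij},\qquad q(\pi)=\sum_{i<j}d_{ij}^2-n\|x^\pi\|^2.$$

For every $X$,

$$\sum_{i<j}(x_i-x_j-\sigma_{ij}d_{ij})^2=q(\pi)+\sum_{i<j}\big((x_i-x_i^\pi)-(x_j-x_j^\pi)\big)^2.\tag{8}$$

The left side equals $C(X)/2$ when $X$ is sorted along $\pi$. Also $0\le q(\pi)\le n^2\Delta^2$. Starting from any order, repeat the following.

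1. **Swap.** If $x^\pi$ is not sorted along $\pi$, exchange an adjacent inverted pair.
2. **Jump.** Otherwise, if some point of $x^\pi$ can strictly improve, find its best position and reinsert it in $\pi$ accordingly.
3. If neither applies, return $x^\pi$, which is $0$-stable.

Each step takes polynomial time, since $C_i$ is piecewise quadratic. Call a step *large* if it lowers $q$ by at least $4/n^2$.

A swap of $i$ and $j$ moves each of their coordinates $2d_{ij}/n$ away from the other, so it lowers $q$ by at least $8d_{ij}^2/n$. It is large unless $d_{ij}=0$. In that case it preserves $x^\pi$ and removes an inversion, so fewer than $n^2$ such swaps occur in a row.

Suppose a jump of $i$ changes $\pi$ to $\pi'$. For $j\ne i$, the shift $\beta_j=x_j^\pi-x_j^{\pi'}$ is $\pm2d_{ij}/n$ if $i$ passes $j$, and $0$ otherwise. Applying (8) for $\pi'$ to the improved configuration gives

$$q(\pi)-q(\pi')>\sum_{j<l;\ j,l\ne i}(\beta_j-\beta_l)^2.$$

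In particular $q$ strictly decreases, so some $\beta_j$ is nonzero. The jump is large if another shift is zero. A jump that is not large therefore takes $i$ from one end to the other, and has $d_{ij}>0$ for all $j\ne i$. Such a point takes part in no zero-distance swap.

Consider a stretch without large steps. Two successive jumps in it have the same direction, because otherwise the second would move the same point back and restore $q$. After $n$ jumps in one direction, every point has jumped. Then no swap has occurred and the order has returned to its start, which is impossible. So the stretch has $O(n^3)$ steps. No step raises $q$, so there are $O(n^4\Delta^2)$ large steps. ∎

**Remaining cases.** We have not treated exponents $1<p<2$, or least squares with bounded spread in dimension at least two. The complexity of finding a local minimum of $C$ under small simultaneous movements of all points also remains open.
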